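# Fixed-Weight Moment Matching for Inertial Sensor Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Inertial sensors are often calibrated by weighted least squares on a function $f$ of the Allan variance at $J$ dyadic scales. With optimal weights, which depend on the unknown parameters, all smooth functions are equally efficient. The identity has been recommended because, with non-random weights, it gives an explicit and unbiased estimator. This paper asks which functions can afford non-random weights. For white noise plus random walk, the power $f(x)=x^\alpha$ admits fixed weights whose efficiency loss is bounded in $J$ and in the parameters if and only if $\alpha$ is not a positive integer. The identity loses a factor of order $2^{3J/4}$, the largest of any power when the two noises cross within the observed scales. Among all increasing functions, only those comparable to the logarithm admit one weight matrix that serves every red-noise model. Quantization noise defeats the logarithm too.

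**Index Terms**—Allan Variance, Wavelet Variance, Generalized Method of Wavelet Moments, Box–Cox Transformation, Minimax Efficiency

## I. Introduction

The stochastic error of an inertial sensor is usually modeled as a sum of independent noises, whose levels are estimated from the Allan Variance (AV). The Generalized Method of Wavelet Moments (GMWM) [1] matches the AV itself to its theoretical value, while the regression method of [2] matches its logarithm. Guerrier et al. [3] placed both in one class, indexed by a function $f$ and a weight matrix $\Omega$, and showed that every $f$ gives the same asymptotic covariance under optimal weights. They recommended the identity, which yields a closed form and unbiased variance components. However, unbiasedness relies on a non-random $\Omega$, whereas the optimal $\Omega$ depends on the true parameter. This leaves open how much efficiency each $f$ must give up when $\Omega$ is chosen before the data are seen.

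Several lines of work bear on this question. The cost of a given wrong weight matrix is bounded by inequalities of Kantorovich type [4], [5], and unbiased variance component estimators are known to be sensitive to prior weights [6]. For a single power law, the logarithm stabilizes wavelet variances and leads to weights $2^{-j}$ [7], [8]. A local uniqueness property of the logarithm for correlation matrices is given in [9]. The closest recent work is [10], which uses our efficiency criterion and shows that certain fixed weights are efficient for Gaussian latent-variable models as the signal-to-noise ratio vanishes. There the moments are untransformed and fixed in number. To our knowledge, the best worst-case efficiency over all fixed matrices, and its dependence on $f$, have not been determined.

This paper studies that quantity. Sec. II sets out the notation. Sec. III characterizes the logarithm (Theorem 1), constructs fixed weights for every power other than $1,2,3,\dots$ (Theorem 2), and finds the order of the loss at those integers (Theorem 3). Sec. IV gives an explicit bound for the gyroscope model of [3] and treats quantization noise (Theorem 4). Sec. V concludes.

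## II. Notational Convention

| Symbol | Meaning |
|---|---|
| $\tau_j$, $M$ | the scales $\tau_j:=2^j$, $1\le j\le J$, where $J\ge2$; $M:=2^J$ |
| $\hat\nu$, $\nu(\theta)$ | overlapping AV estimator from $T$ observations; model AV |
| $yy'$, $y^\alpha$, $f(y)$, $1$ | componentwise operations in $\mathbb R^J$; the vector of ones |
| $\langle y,y'\rangle$, $\Vert y\Vert$ | $y^\top\Omega y'$ and its norm, for positive definite $\Omega$ |
| $y\wedge y'$ | exterior product, with $\langle y\wedge y',e\wedge e'\rangle:=\langle y,e\rangle\langle y',e'\rangle-\langle y,e'\rangle\langle y',e\rangle$ |
| $f_\alpha$ | $(x^\alpha-1)/\alpha$, with $f_0:=\log$; $f_1$ gives the GMWM |
| $\lesssim$, $\asymp$ | bounds up to constants; for matrices, as quadratic forms |

Constants, including those written $C$ or $O(\cdot)$, may depend on $\alpha$. They never depend on $J$, $\theta$, $\Omega$ or the range of parameters considered.

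## III. Wavelet Functional Moments with Fixed Weights

Let $f:(0,\infty)\to\mathbb R$ be continuously differentiable with $f'>0$. We consider the estimators of [3] that apply $f$ scale by scale:
$$\hat\theta:=\operatorname*{argmin}_\theta\ \|f(\hat\nu)-f(\nu(\theta))\|^2 .$$

**Assumption A (Gaussian model):** *The signal is Gaussian with centered stationary increments. Its generalized spectral density $S=S_\theta$ is positive on $(0,\pi]$, and $\lambda^2S(\lambda)$ is bounded. The map $\nu(\cdot)$ is injective and continuously differentiable, with Jacobian $A$ of full column rank.*

We normalize $S$ so that unit white noise has $S=1$. With $H_j(\lambda):=2\sin^4(\tau_j\lambda/2)/\{\tau_j^2\sin^2(\lambda/2)\}$, the standard limit theory [11], [12] gives $\sqrt T(\hat\nu-\nu)\to\mathcal N(0,V)$, where
$$\nu_j=\frac1\pi\int_0^\pi H_jS,\qquad V_{jk}=\frac2\pi\int_0^\pi H_jH_kS^2. \tag{1}$$
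Put $F:=\operatorname{diag}f'(\nu)$, $U:=FA$ and $W:=(FVF)^{-1}$. By [3, Theorem 2 and Corollary 1], at an interior point of a compact convex parameter set, the asymptotic covariance of $\hat\theta$ and its optimal value are
$$\Sigma=(U^\top\Omega U)^{-1}U^\top\Omega W^{-1}\Omega U(U^\top\Omega U)^{-1},\qquad \Sigma^\circ=(A^\top V^{-1}A)^{-1}.$$
We define the *loss* as the largest variance inflation,
$$\mathcal L(f,\Omega,\theta):=\max_{c\ne0}\frac{c^\top\Sigma c}{c^\top\Sigma^\circ c}\ \ge1 .$$
It has a classical geometric form.

**Lemma 1:** *Let $P$ be the $\Omega$-orthogonal projection onto the columns of $U$. Then $\mathcal L=\max_{y\neq0}(Py)^\top W(Py)/y^\top Wy$.*

*Proof:* Since $PW^{-1}P^\top=U\Sigma U^\top$, the maximum is the top eigenvalue of $W^{1/2}U\Sigma U^\top W^{1/2}$. This is also the top eigenvalue of $\Sigma U^\top WU=\Sigma(\Sigma^\circ)^{-1}$. ∎

To use Lemma 1 we need to know $V$ up to constants.

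**Assumption B (Red spectrum):** *There is a nonincreasing function $\bar S$ on $(0,\pi]$ such that $\lambda^2\bar S(\lambda)$ is nondecreasing and $\bar S/3\le S\le\bar S$.*

This assumption is preserved under sums. A continuous-time noise with spectrum $|\lambda|^{-d}$, averaged over each sampling period, has
$$S(\lambda)=\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-d}\,\frac{4\sin^2(\lambda/2)}{(\lambda+2\pi k)^2}\in\Big[\frac4{\pi^2}\lambda^{-d},\ \lambda^{-d}\Big], \tag{2}$$
because the fractions sum to one. The values $d=0,1,2$ give the white noise, bias instability and random walk of [3], with AV equal to $1/\tau_j$, $2\log(2)/\pi$ and $\tau_j/3$. AR(1) processes with nonnegative coefficient also satisfy Assumption B. Quantization noise does not.

For white noise, the lower bound in the next lemma is the Haar case of [13, Theorem 2]. We need uniformity in the spectrum.

**Lemma 2:** *Under Assumptions A and B, $V\asymp\operatorname{diag}(\tau_j\nu_j^2)$, with absolute constants.*

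*Proof:* Fix a smooth even function $g$, supported in $[-2,2]$, with $g(x)=x^2$ on $[-1,1]$. Define
$$G_k(\lambda):=-\tau_k^2\sin^2(\lambda/2)\sum_{l\in\mathbb Z}g(l/\tau_k)\cos(l\lambda).$$
The identity $8\sin^4(x/2)=3-4\cos x+\cos2x$ gives
$$\frac1\pi\int_0^\pi H_jG_k=\frac{\tau_k^2}{4\tau_j^2}\big\{4g(2^{j-k})-g(2^{j-k+1})\big\}=\delta_{jk}. \tag{3}$$
Write $t=\tau_j\lambda$ and $\bar S_j=\bar S(1/\tau_j)$. Poisson summation gives $|G_j|\lesssim\tau_jt^2(1+t)^{-6}$. Moreover $H_j\lesssim\min(t^2,t^{-2})$, with $H_j\gtrsim1$ for $1\le t\le2$, and $\bar S(\lambda)/\bar S_j$ lies between $1$ and $t^{-2}$. Hence $\nu_j\asymp\bar S_j/\tau_j$, and both
$$\tilde H_j:=\sqrt{\tau_j}\,H_jS/\bar S_j\quad\text{and}\quad\tilde G_j:=\bar S_jG_j/(\sqrt{\tau_j}\,S)$$
are $O(\sqrt{\tau_j}(1+t)^{-2})$. The Gram matrices of these two families in $L^2(0,\pi)$ thus have entries $O(2^{-|j-k|/2})$, and so have bounded norm. By (3) and Cauchy–Schwarz,
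$$\pi\|c\|_2^2=\int_0^\pi\Big(\sum c_j\tilde H_j\Big)\Big(\sum c_j\tilde G_j\Big)\lesssim\Big\|\sum c_j\tilde H_j\Big\|_{L^2}\|c\|_2 .$$
The Gram matrix of $(\tilde H_j)$ is therefore comparable to the identity, and $V\asymp\operatorname{diag}(\bar S_j^2/\tau_j)$. ∎

We first ask for weights that depend on neither the parameter nor the model.

**Theorem 1:** *Let $\varphi(x):=xf'(x)$. There exist matrices $\Omega_J$ whose loss is bounded over all $J$ and all models satisfying Assumptions A and B if and only if $\sup\varphi/\inf\varphi<\infty$. In that case $\Omega=\operatorname{diag}(2^{-j})$ gives $\mathcal L\le C(\sup\varphi/\inf\varphi)^2$, with $C$ absolute. In particular, the logarithm is the only $f_\alpha$ with this property.*

*Proof:* By Lemma 2, $W\asymp\operatorname{diag}\{\tau_j^{-1}\varphi(\nu_j)^{-2}\}$. Since $\|Py\|\le\|y\|$, Lemma 1 gives the stated bound.

Conversely, suppose that the loss never exceeds $L$. Let $S$ be white noise or bias instability, at any level. By (2), Assumption B holds with a margin if $\bar S$ is $1.1$ times the corresponding power law. It therefore holds for the model $S+\theta\sum_ky_kG_k$ with $|\theta|$ small. By (3), this model has $A=y$, which is an arbitrary nonzero vector.

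Take $W$-orthonormal coordinates in which $\Omega$ is diagonal, scaled to have extreme entries $1$ and $\varkappa$. The choice $U=(\sqrt\varkappa,1)$ in these two coordinates has loss $(1+\varkappa)^2/(4\varkappa)$, which is the equality case of the Kantorovich inequality. Thus $\varkappa\le4L$, and the numbers $\Omega_{jj}\tau_j\varphi(\nu_j)^2$, $j\le J$, agree within a factor $CL$.

Bias instability has constant $\nu_j$, so the numbers $\Omega_{jj}\tau_j$ agree within a factor $CL$. White noise then gives $\varphi(2^ix)\le CL\,\varphi(x)$ for all $x>0$ and $i\in\mathbb Z$. Since $\varphi$ is positive and continuous on $[1,2]$, the result follows. ∎

In practice the model is known, and $\Omega$ can be tailored to it. We now consider the sum of any two of the three noises in (2):
$$\nu_j(\theta)=\tau_j^{\zeta}(\theta_1+\theta_2\tau_j^\kappa),\qquad\theta_1,\theta_2>0. \tag{4}$$
White noise plus random walk has $(\zeta,\kappa)=(-1,2)$, and the other two pairs have $\kappa=1$. The two noises cross at the *knee* $m:=(\theta_1/\theta_2)^{1/\kappa}$. The loss of $f_\alpha$ depends on $\theta$ only through $m$. For a set $\mathcal M$ of possible knees, define
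$$\Lambda_\alpha(\mathcal M):=\inf_\Omega\ \sup_{m\in\mathcal M}\ \mathcal L(f_\alpha,\Omega,\theta).$$

We divide coordinate $j$ by $\tau_j^{\zeta\alpha}$, which only rescales $\Omega$ by a fixed diagonal matrix. With $z:=(\tau/m)^\kappa$, the range of $P$ is then spanned by $(1+z)^\alpha$ and $z(1+z)^{\alpha-1}$. Lemmas 1 and 2 give
$$\mathcal L\asymp\max_{y\neq0}\frac{|Py|_m^2}{|y|_m^2},\qquad |y|_m^2:=\sum_j\frac{y_j^2}{\tau_j(1+z_j)^{2\alpha}}. \tag{5}$$
For fixed $J$, these norms are equivalent uniformly in $m$, up to scalar factors. Every $\Omega$ then has bounded loss, so we may assume that $J$ is large when proving upper bounds.

**Theorem 2:** *If $\alpha\in\mathbb R\setminus\{1,2,3,\dots\}$, then $\Lambda_\alpha((0,\infty))\lesssim1$. The bound is achieved by a matrix with $\Omega_{jk}=0$ for $|j-k|>N:=\max(0,\lfloor2\alpha\rfloor)$.*

For example, the Allan deviation ($\alpha=1/2$) needs only a tridiagonal matrix. The construction uses fast-decaying weights to suppress the scales above the knee. It also uses a filter across scales, which cancels the first Taylor terms of $z(1+z)^{\alpha-1}$ below the knee. What remains is concentrated at the knee, wherever that is.

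*Proof:* Since $N+1>2\alpha$, we can fix $s$ such that
$$\max\{1,\,2\kappa\alpha+\tfrac12\}<s<\kappa(N+1)+\tfrac12. \tag{6}$$
Let $\chi(w):=\prod_{k=1}^N(w-2^{\kappa k})=\sum_i\chi_iw^i$. Set $(Dy)_j:=\sum_i\chi_iy_{j+i}$ for $j\le J-N$, and $(Dy)_j:=y_j$ otherwise. The matrix $D$ is triangular and invertible, and we take
$$\Omega:=D^\top\operatorname{diag}(\tau_j^{-s})\,D.$$
Let $m_0$ be a large constant, and assume $J>N$ and $M\ge m_0$.

*Case 1: $m\ge m_0$.* Put $\bar m:=\min(m,M)$ and $t:=\tau/\bar m$, so that $1+z_j\asymp(1+t_j)^\kappa$. Use the basis $u:=(1+z)^\alpha$, $v:=t^\kappa(1+z)^{\alpha-1}$, for which $|u|_m\le1$ and $|v|_m\lesssim\bar m^{-1/2}$.

For $j\le J-N$ we have $(Dv)_j=(m/\bar m)^\kappa\psi(z_j)$, where
$$\psi(w):=\sum_i\chi_i2^{\kappa i}w(1+2^{\kappa i}w)^{\alpha-1}=\binom{\alpha-1}{N}\chi(2^{\kappa(N+1)})\,w^{N+1}+O(w^{N+2}) \tag{7}$$
as $w\to0$. The leading coefficient is nonzero because $\alpha$ is not a positive integer. For $j>J-N$ we have $t_j\gtrsim1$. Hence $|(Dv)_j|\lesssim t_j^{\kappa(N+1)}$ if $t_j\le1$, and $|(Dv)_j|\lesssim t_j^{\kappa\alpha}$ if $t_j\ge1$.

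Let $|y|_m\le1$. Then $|(Dy)_j|\lesssim\tau_j^{1/2}(1+t_j)^{\kappa\alpha}$, and also $|(Du)_j|\lesssim(1+t_j)^{\kappa\alpha}$. By (6), we obtain $|\langle u,y\rangle|\lesssim1$ and
$$|\langle v,y\rangle|\lesssim\bar m^{1/2-s}\Big\{\sum_{t_j\le1}t_j^{\kappa(N+1)+1/2-s}+\sum_{t_j>1}t_j^{2\kappa\alpha+1/2-s}\Big\}\lesssim\bar m^{1/2-s}.$$
In particular, $\|u\|^2\lesssim1$, $\|v\|^2\lesssim\bar m^{-s}$ and $|\langle u,v\rangle|\lesssim\bar m^{1/2-s}$.

The first two bounds are sharp. Indeed, $(Du)_1=\chi(1)+O(m^{-\kappa})$ and $\chi(1)\ne0$. If $m\ge M$, then $(Dv)_J\asymp1$. If $m<M$, choose $j$ with $z_j\in[2^{-\kappa}\epsilon,\epsilon]$, where $\epsilon$ is a small constant fixed before $m_0$. Then $j\le J-N$ and $\tau_j\asymp m$, and (7) gives $|(Dv)_j|\gtrsim1$.

Since $s>1$ and $m_0$ is large, the Gram determinant of $(u,v)$ is of order $\bar m^{-s}$. Cramer's rule gives $Py=au+bv$ with $|a|\lesssim1$ and $|b|\lesssim\bar m^{1/2}$. Thus $|Py|_m\lesssim1$.

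*Case 2: $m\le m_0$.* Up to a scalar factor, $|y|_m^2$ is comparable to $|y|_*^2:=\sum_jy_j^2\tau_j^{-1-2\kappa\alpha}$. Every vector in the range of $P$ is a multiple of
$$e=(a+b\tau^\kappa)(\rho+\tau^\kappa)^{\alpha-1},\qquad a^2+b^2=1,\quad\rho=m^\kappa\in[0,m_0^\kappa].$$
We have $|e|_*\lesssim1$ and, by (6), $|\langle e,y\rangle|\lesssim|y|_*$.

Regard $e$ as an infinite sequence. As $j\to\infty$, the sum $\sum_i\chi_ie_{j+i}$ is asymptotic to $b\chi(2^{\kappa\alpha})\tau_j^{\kappa\alpha}$ if $b\ne0$, and to $a\chi(2^{\kappa(\alpha-1)})\tau_j^{\kappa(\alpha-1)}$ if $b=0$. Neither value of $\chi$ is zero, again because $\alpha$ is not a positive integer. By compactness in $(a,b,\rho)$, we get $\|e\|\gtrsim1$ for all large $J$. If $Py=ce$, then $c\|e\|^2=\langle e,y\rangle$, and so $|Py|_*\lesssim|y|_*$. ∎

The positive integers are real exceptions. For $\alpha=n$ and $1\le i,k\le n$, define
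$$p_k:=2\kappa k-1,\qquad q_k:=2\kappa(n-k)+1,\qquad B_{ki}:=\big(2\min\{p_i/p_k,\ q_i/q_k\}-1\big)_+,$$
$$\Gamma_n:=\max\Big\{\sum_i\delta_i:\ \delta\in[0,\infty)^n,\ \ \sum_iB_{ki}\delta_i\le\frac1{p_k}+\frac1{q_k}\ \text{ whenever }\delta_k>0\Big\}. \tag{8}$$
The feasible set is a finite union of compact polytopes, so the maximum exists.

**Theorem 3:** *Let $n\ge1$ be an integer, let $\mathcal M=[m_-,m_+]\subset[1,M]$, and suppose $K:=m_+/m_-\ge2$. Then*
$$\min\{K^{1/\Gamma_n},\,m_-\}\ \lesssim\ \Lambda_n(\mathcal M)\ \lesssim\ K^{1/\Gamma_n}.$$
*For $n=1$, we have $\Lambda_1(\mathcal M)\asymp K^{1/\Gamma_1}=K^{1-1/(2\kappa)}$ for every such $\mathcal M$.*

*Proof:* Put $x:=\tau^\kappa$ and $r:=m^{-\kappa}$, so that $z=rx$. Let $u:=(1+rx)^n$ and $v:=r\,\partial_ru$, and write $Py=a(y)u+b(y)v$.

*Step 1: norms.* For $1\le k\le n$,
$$\frac{z_j^{2k}}{\tau_j(1+z_j)^{2n}}\asymp\frac1m\min\{(\tau_j/m)^{p_k},\,(m/\tau_j)^{q_k}\}. \tag{9}$$
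Hence $|z^k|_m$ and $|v|_m$ are $O(m^{-1/2})$, while $|u|_m\asymp1$. The ratio $v_j/u_j$ differs by at least a constant between two adjacent scales comparable to $m$. This gives $b^2/m\lesssim|au+bv|_m^2$, and the triangle inequality then yields
$$|au+bv|_m^2\asymp a^2+b^2/m. \tag{10}$$

*Step 2: the origin of (8).* Given $c_1,\dots,c_n\ge0$, not all zero, define
$$w_k(m):=\Big(\frac{c_kr^k}{\max_ic_ir^i}\Big)^2,\qquad I_k:=\{m\in\mathcal M:w_k(m)=1\}.$$
The intervals $I_n,\dots,I_1$ run from left to right, and their logarithmic lengths $|I_k|$ sum to $\log K$. When $|I_k|>0$, put
$$R_k:=\max_{m\in\mathcal M}m\,w_k(m)^{2/p_k},\qquad R_k':=\min_{m\in\mathcal M}m\,w_k(m)^{-2/q_k}.$$
On $I_i$, the slope of $\log w_k$ in $\log m$ is $p_i-p_k=q_k-q_i$. On logarithmic axes, the function defining $R_k$ is therefore concave with slopes $2p_i/p_k-1$. The one defining $R'_k$ is convex with slopes $2q_i/q_k-1$. Both functions equal $m$ on $I_k$. Following the first to the right of $I_k$, and the second to the left, for as long as the slopes are positive gives
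$$\log(R_k/R_k')=\sum_iB_{ki}|I_i|. \tag{11}$$

*Step 3: lower bound.* Let $\Omega$ have loss at most $L$ on $\mathcal M$. By (5) and (10),
$$|a(y)|\lesssim\sqrt L\,|y|_m,\qquad|b(y)|\lesssim\sqrt{Lm}\,|y|_m. \tag{12}$$
The bivector $\eta:=u\wedge v$ is a polynomial in $r$:
$$\eta=\sum_{h=1}^{2n-1}r^h\xi_h,\qquad\xi_h:=\sum_{\substack{0\le i<k\le n\\ i+k=h}}(k-i)\binom ni\binom nk\,x^i\wedge x^k.$$
Let $\Delta:=\max_hr^h\|\xi_h\|$. We claim that
$$\|z^i\wedge z^k\|\lesssim\Delta\qquad(0\le i,k\le n). \tag{13}$$
Take $\Omega$-orthonormal coordinates, and let $Z_1(w),Z_2(w)$ be any two coordinates of $(1+wz)^n$. The coefficients of their Wronskian are the corresponding coordinates of the $r^h\xi_h$. The $2\times2$ minors of their coefficient matrix are the corresponding coordinates of $\binom ni\binom nk z^i\wedge z^k$. If $Z_1,Z_2$ are dependent, all these numbers vanish. Otherwise the Wronskian is nonzero, and the ratio of the largest minor to the largest Wronskian coefficient, in absolute value, is a continuous function of $\operatorname{span}(Z_1,Z_2)$. It is bounded because the Grassmannian is compact. Summing squares over pairs of coordinates proves (13).

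Since $P$ is an orthogonal projection,
$$\langle\eta,y\wedge y'\rangle=\|\eta\|^2\{a(y)b(y')-a(y')b(y)\}.$$
Taking the pairs $(z^k,v)$ and $(u,z^k)$ and using (13), we find that $\|\eta\|^2a(z^k)$ and $\|\eta\|^2b(z^k)$ are $O(\Delta^2)$ for $0\le k\le n$. The same identity and (12) then give, for all $y$ and $1\le i,k\le n$,
$$|\langle\eta,1\wedge y\rangle|\lesssim\Delta^2\sqrt{Lm}\,|y|_m,\qquad|\langle\eta,x^i\wedge x^k\rangle|\lesssim r^{-i-k}\Delta^2\sqrt{L/m}. \tag{14}$$
The inner products are polynomials in $r$ of bounded degree. Each $m\in\mathcal M$ is an endpoint of a subinterval of $\mathcal M$ with endpoint ratio $\sqrt2$, on which the right sides vary by bounded factors. By equivalence of norms on polynomials, (14) therefore remains true with $\eta$ replaced by any single term $r^h\xi_h$.

If $h$ attains the maximum $\Delta$, expanding one factor of $\Delta^2=\langle r^h\xi_h,r^h\xi_h\rangle$ gives
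$$\Delta^2=h\binom nh r^{2h}\langle\xi_h,1\wedge x^h\rangle+O\big(\Delta^2\sqrt{L/m}\big).$$
The first term is absent if $h>n$, and the error term is absent if $n=1$. For $n\ge2$ we may assume that $L/m_-$ is small, since otherwise the bound holds. It follows that $h\le n$ throughout $\mathcal M$.

Apply Step 2 with $c_k:=\|\xi_k\|$. When $|I_k|>0$, the functional $\ell_k(y):=\langle\xi_k,1\wedge y\rangle/c_k^2$ does not depend on $m$ and satisfies
$$\ell_k(x^k)\gtrsim1,\qquad|\ell_k(y)|\lesssim\sqrt{Lm}\;r^k|y|_m/w_k(m)\quad\text{for all }m\in\mathcal M.$$
Split $x^k$ into its coordinates with $\tau_j\le\mu$ and those with $\tau_j>\mu$. Bound $\ell_k$ of the first part at the knee that attains $R_k$, and $\ell_k$ of the second part at the knee that attains $R_k'$. By (9),
$$1\le CL\{(\mu/R_k)^{p_k}+(R_k'/\mu)^{q_k}\}\qquad\text{for every }\mu>0,$$
where we may take $C\ge1$. The choice $\mu=R_k(2CL)^{-1/p_k}$ yields $R_k/R_k'\le(2CL)^{1/p_k+1/q_k}$. By (11), the vector $\delta_i=|I_i|/\log(2CL)$ is feasible in (8). Hence $\log K\le\Gamma_n\log(2CL)$.

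*Step 4: upper bound.* Let $\delta$ attain (8), and put $L:=K^{1/\Gamma_n}$. Choose the $c_k$ so that $|I_k|=\delta_k\log L$, with $c_k=0$ when $\delta_k=0$. From now on $k$ ranges over the indices with $\delta_k>0$.

By (11), $R_kL^{-1/p_k}\le R_k'L^{1/q_k}$. Since $R_k\le m_+$ and $R_k'\ge m_-$, some $\mu_k\in\mathcal M$ lies between these two numbers. Therefore
$$w_k(m)^2\max\{(m/\mu_k)^{p_k},(\mu_k/m)^{q_k}\}\le L\qquad(m\in\mathcal M). \tag{15}$$
Interpolate the points $(x_j,y_j)$ at $n+1$ consecutive scales comparable to $\mu_k$ by a polynomial of degree at most $n$, and now let $\ell_k(y)$ be its coefficient of $x^k$. Let $\ell_0(y)$ be the constant coefficient obtained from the first $n+1$ scales. Then $|\ell_0(y)|\lesssim|y|_m$, while (9) and (15) give $w_kr^{-k}|\ell_k(y)|\lesssim\sqrt{Lm}\,|y|_m$. Define $\Omega$ by
$$\|y\|^2:=\epsilon^{-1}\ell_0(y)^2+\sum_k\Big\{\frac{c_k\ell_k(y)}{k\binom nk}\Big\}^2+\epsilon\|y\|_2^2 .$$
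As $\epsilon\to0$, the normal equations give, uniformly on $\mathcal M$,
$$a(y)\to\ell_0(y),\qquad b(y)\to\sum_k\frac{w_k}{k\sum_iw_i}\Big\{\frac{\ell_k(y)}{\binom nkr^k}-\ell_0(y)\Big\}.$$
Since $\sum_iw_i\ge1$, these limits satisfy (12). By (10), the loss is $O(L)$ for small $\epsilon$. ∎

For white noise plus random walk, (8) gives the exponents $1/\Gamma_1=3/4$ and $1/\Gamma_2=105/176$. Together, Theorems 2 and 3 classify all powers.

**Corollary 1:** *In model (4):*

1. *$\Lambda_\alpha((0,\infty))$ is bounded in $J$ if and only if $\alpha\notin\{1,2,3,\dots\}$. For $\alpha=n$ it is at least of order $2^{J/(1+\Gamma_n)}$.*
2. *$\Lambda_1((0,\infty))\asymp\Lambda_1([1,M])\asymp2^{J(1-1/(2\kappa))}$.*
3. *For every $\alpha\ne1$, $\Lambda_\alpha([1,M])/\Lambda_1([1,M])\to0$ exponentially fast in $J$.*

*Proof:* For the first claim, use Theorem 2, and use Theorem 3 with $\mathcal M=[M^{1/(1+\Gamma_n)},M]$.

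For the second, $P$ does not depend on $m$ when $\alpha=1$. Up to scalar factors, $|\cdot|_m$ is comparable to $|\cdot|_1$ for $m\le1$ and to $|\cdot|_M$ for $m\ge M$. So it suffices to apply Theorem 3 on $[1,M]$.

For the third, Theorem 2 leaves only the integers $n\ge2$. For these, $B_{1n}=B_{n1}=0$. Taking $\delta$ supported on $\{1,n\}$ gives $\Gamma_n\ge1/p_1+1/q_1+1/p_n+1>\Gamma_1$. ∎

The first claim is reminiscent of the theorem that a neural network activation is universal exactly when it is not a polynomial [14]. In both settings, a polynomial confines a family of dilates to a space of fixed dimension.

## IV. Results for Common Sensor Models

The gyroscope in [3] is modeled by $\nu_j=\sigma^2/\tau_j+\gamma^2\tau_j/3$. Here the lower bound can be made explicit, by the Cauchy–Schwarz argument commonly used for Carlson's inequality [15].

**Proposition 1:** *For every fixed $\Omega$ there are $\sigma^2,\gamma^2>0$ at which the asymptotic variance of the GMWM estimator of $\gamma^2$ exceeds $2^{3J/4}/10$ times its optimal value.*

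*Proof:* The estimator is asymptotically equal to $c^\top\hat\nu$ for a fixed $c$ with $\sum_jc_j\tau_j/3=1$. Suppose that the variance ratio never exceeds $L$. Let $v_R$ and $v_W$ be the values of $c^\top Vc$ for the unit random walk, with spectrum $S_R\le\lambda^{-2}$, and for unit white noise.

We have $H_j\le\min(2,\tau_j^2\lambda^2/2)$, $V_{jj}\le2\nu_j\sup(H_jS)$ and $V_{jk}\ge0$. Thus $V_{jj}\le\tau_j^3/3$ for the random walk, and $V_{jj}\le4/\tau_j$ for white noise. Each statistic $(4/\tau_j)(\hat\nu_j-\hat\nu_{j-1}/2)$ is unbiased for $\gamma^2$, so its variance bounds the optimal one. Taking $j=2$ with $\sigma\to0$, and $j=J$ with $\gamma\to0$, gives
$$v_R\le22L,\qquad v_W\le96L/M^3.$$
For any $t>0$, Cauchy–Schwarz and (1) give
$$1=\Big(\frac1\pi\int_0^\pi S_R\sum_jc_jH_j\Big)^2\le\frac{v_R+tv_W}{2\pi}\int_0^\infty\frac{d\lambda}{1+t\lambda^4}=\frac{v_R+tv_W}{4\sqrt2\,t^{1/4}}.$$
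With $t=M^3/16$, we obtain $L\ge M^{3/4}/(7\sqrt2)>M^{3/4}/10$. ∎

At $J=20$, which the record lengths in [3] allow, this factor exceeds $3000$.

The accelerometer in [3] also contains quantization noise. Consider Gaussian quantization noise plus white noise:
$$S=4Q^2\sin^2(\lambda/2)+\sigma^2,\qquad\nu_j=3Q^2\tau_j^{-2}(1+\tau_j/m),\qquad m:=3Q^2/\sigma^2.$$
The most informative scale for $\sigma^2$ is now $m^{2/3}$, as in two-scale volatility estimation [16]. It lies far below the knee, and the logarithm can no longer track it.

**Theorem 4:** *In this model, $\Lambda_\alpha((0,\infty))$ grows at least exponentially in $J$ for every $\alpha\le1$. More precisely, it is $\gtrsim M^{2/3}$ for $\alpha=1$, and $\gtrsim(M^\beta/J^2)^{1/(1+3\beta)}$ for $\alpha<1$, where $\beta:=\min(1,1-\alpha)$.*

*Proof:* Let the loss be at most $L$. Take $1\le m\le m_1:=M^{3/2}$ and put $\mu:=m^{2/3}$. The mean of $Y_j:=\tau_j^2\hat\nu_j/(3Q^2)$ is affine in $\tau_j$. Also, $S^2$ is comparable to the sum of the squares of its two terms. Apply Parseval's identity to the first term, using $\sum_j(c_{j-1}-4c_j)^2\asymp\sum_jc_j^2$ for $c$ extended by zero, and apply Lemma 2 to the second. The asymptotic variance of $c^\top Y$ is then of order
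$$\Big(\sum_jc_j\Big)^2+\sum_jc_j^2(1+\tau_j/\mu)^3.$$
The first two scales thus estimate the intercept with variance $O(1)$. Two adjacent scales comparable to $\mu$ estimate the slope with variance $O(\mu^{-2})$.

After a fixed rescaling of coordinates, the range of $P$ is spanned by $u_m:=(1+\tau/m)^{\alpha-1}$ and $\tau u_m$. Write $P(u_my)=a(y)u_m+b(y)\tau u_m$. The functionals $a$ and $b$ are the linearized estimators of the intercept and slope, so their coefficients satisfy
$$|a_j|+\mu|b_j|\lesssim\sqrt L\,(1+\tau_j/\mu)^{-3/2}. \tag{16}$$

If $\alpha=1$, then $b$ does not depend on $m$. Use (16) at $m=m_1$ for $\tau_j\le M^{2/3}$, and at $m=1$ for the other scales. This gives $1=b(\tau)\lesssim\sqrt L\,M^{-1/3}$.

Now let $\alpha<1$. With $\eta_m:=u_m\wedge\tau u_m$ and $R:=u_{m'}/u_m$, the functionals at $m$ satisfy
$$\Phi(m,m'):=\frac{\langle\eta_m,\eta_{m'}\rangle}{\|\eta_m\|^2}=a(R)b(\tau R)-a(\tau R)b(R).$$
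If $1/2\le m'/m\le2$, then $|R_j-1|\lesssim\min(1,\tau_j/m)$. By (16), the numbers $a(R)$, $b(\tau R)$, $a(\tau R)/\mu$ and $\mu b(R)$ differ from $1,1,0,0$ by at most a constant times
$$\sqrt L\sum_j(\mu/\tau_j)^{1/2}\min(1,\tau_j/m)\lesssim\epsilon_m:=\sqrt L\,m^{-1/6}.$$
When $\epsilon_m$ is small, both $\Phi(m,m')$ and $\Phi(m',m)$ are therefore $1+O(\epsilon_m)$. Their ratio is $\|\eta_{m'}\|^2/\|\eta_m\|^2$, so $\|\eta_m-\eta_{m'}\|\lesssim\sqrt{\epsilon_m}\,\|\eta_m\|$.

Let $m_0:=CL^3$ with $C$ large. If $m_0>m_1$, the claimed bound already holds. Otherwise, move from $m_0$ to $m_1$ by doubling, with a possibly shorter last step. The relative errors are bounded by a geometric series with small sum. Hence $\|\eta_{m_0}-\eta_{m_1}\|\le\|\eta_{m_1}\|/2$, and so $\Phi(m_1,m_0)\ge1/2$.

On the other hand, at $(m,m')=(m_1,m_0)$ we have $\mu=M$, $R_j\le1$ and $\tau_jR_j/M\lesssim(m_0/M)^\beta$. By (16), $\Phi(m_1,m_0)\lesssim LJ^2(L^3/M)^\beta$. Comparing the two bounds proves the result. ∎

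## V. Conclusions

The function applied to the AV is immaterial to first order under optimal weights, but it determines what fixed weights can achieve. For two power-law noises, a power of the AV has bounded loss exactly when it is not a polynomial, and the identity has the largest loss for knees within the observed scales. The explicit, unbiased form of the GMWM therefore cannot be even approximately efficient over all parameters. Estimated weights escape our lower bounds, but the unbiasedness argument of [3] does not apply to them. When weights must be fixed and the noise is red, the logarithm with weights $2^{-j}$ is within an absolute constant of optimal weighting.

These results concern Gaussian signals without drift, and limiting covariances as $T\to\infty$ for each $J$. The constants in the upper bounds have not been optimized. We have not determined the exact order in Theorem 3 when $n\ge2$ and $m_-<K^{1/\Gamma_n}$, nor whether Theorem 4 extends to $\alpha>1$.
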